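# Polynomial Time and Data for Relation-Substitutable Context-Free Languages: A Dichotomy, and Learning from Compressed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a homomorphism from $\Sigma^*$ onto a finite monoid $M$. We determine when the $h$-substitutable context-free languages (Kuriyama, 2014) are identifiable from positive data polynomial in the size and thickness of a target grammar. This is so if and only if the words that $h$ maps outside the least ideal of $M$ form a language of polynomial growth. One polynomial in size, thickness and $\#M$ then serves for all such $h$. We also give a polynomial-time learner for examples compressed as straight-line programs. For every $h$, it needs data polynomial in the grammar size and $\#M$ alone.

**Keywords.** Context-free languages; Grammatical inference; Characteristic sets; Finite monoids; Straight-line programs.

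## 1 Introduction

By Gold's theorem [3], learning context-free languages from positive data requires a restriction on the targets. Clark and Eyraud [2] showed that substitutability is such a restriction, and Yoshinaka [15] weakened it to $k,l$-substitutability. Kuriyama [6] introduced substitutability relative to a homomorphism $h$ into a finite monoid, and stated that each resulting class is identifiable from polynomial time and data. That argument bounds the number of examples needed, as does Yoshinaka's later general framework [16]. It does not bound their length.

The closest earlier work is Kuriyama's revision [7], which studies length. It gives a bound polynomial in grammar size and thickness when $h$ is determined by a bounded prefix, a bounded suffix and a value in a finite group. The polynomial may depend on $h$. It also gives a polynomial bound for linear targets, and an exponential lower bound for one homomorphism onto the two-element semilattice.

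We settle the question for every $h$. Polynomial data suffice exactly when $h$ is *sparse* in the sense of Section 3, and our bound is uniform in $h$ (Theorems 12 and 18). The answer is not a property of the monoid, since the two-element semilattice occurs on both sides.

We also show that the obstacle disappears when examples may be compressed. Every class is then identifiable in polynomial time from data polynomial in the grammar size and $\#M$, with no thickness parameter (Theorem 16). To our knowledge this is new even for the class of Clark and Eyraud.

## 2 Preliminaries

We write $\#S$ for the cardinality of $S$ and $\lambda$ for the empty word. The contexts of $x$ in $L\subseteq\Sigma^*$ form the set $D_L(x)=\{(u,v)\mid uxv\in L\}$. We write $x\le y$ if $x$ is a prefix of $y$, and call two words *comparable* if one is a prefix of the other. Their longest common prefix is $x\sqcap y$. Inverses are taken in the free group over $\Sigma$. Two words commute iff they are powers of a common word.

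A context-free grammar (CFG) may have several start symbols. Its size is $|G|$, and $L(A)$ is the language of the nonterminal $A$. A CFG is *reduced* if it has no useless nonterminal, and *binary* if no right-hand side has more than two nonterminals. The *thickness* $\tau(G)$ of a reduced CFG is the least $\tau\ge1$ such that every $L(A)$ has a word of length at most $\tau$.

The usual conversion gives a reduced grammar for $L(G)\setminus\{\lambda\}$ in Chomsky normal form (CNF), of size polynomial in $|G|$. Its thickness is polynomial in $|G|$ and $\tau(G)$. Indeed, to derive a nonempty word one follows a path without repetitions to a letter and uses shortest words elsewhere. We ignore the trivial targets $L\subseteq\{\lambda\}$.

**Characteristic Set (de la Higuera, 1997).** A learner maps each finite $K\subseteq\Sigma^*$ to a CFG. A finite $C\subseteq L$ is *characteristic* for $L$ if the output generates $L$ whenever $C\subseteq K\subseteq L$ [5]. On every presentation of $L$, all but finitely many hypotheses then generate $L$, which is the convergence criterion of [6].

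**Polynomial Time and Thick Data (cf. Yoshinaka, 2008).** Put $\|K\|=\sum_{w\in K}(|w|+1)$. The learner must run in time polynomial in $\|K\|$. For every reduced $G$ generating a language of the class, some characteristic set must have $\|C\|$ polynomial in $|G|$ and $\tau(G)$. This is the criterion of [7].

**Polynomial Time and Compressed Data.** A *straight-line program* (SLP) is an acyclic CFG with one start symbol and one rule per nonterminal. Each example is now given by an arbitrary SLP, and the learner must run in time polynomial in their total size. Some characteristic set must have SLPs of total size polynomial in $|G|$.

We use two known facts about SLPs; see [9].

- For words given by SLPs, lengths, images in a finite monoid, and SLPs for factors at given positions are computable in polynomial time. Equality is decidable in polynomial time [13], so $|x\sqcap y|$ can be found by binary search.
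- A word built from letters by $t$ *operations*, each concatenating two earlier words or taking a factor of one, has an SLP of size polynomial in $t$ [4].

## 3 Class Definition and Comparison with Kuriyama's Condition

Let $h:\Sigma^*\to M$ be a homomorphism onto a monoid with $m$ elements. We call $h(x)$ the *type* of $x$.

**Definition 1 (Kuriyama, 2014).** $L$ is *$h$-substitutable* if $h(x)=h(y)$ and $D_L(x)\cap D_L(y)\ne\emptyset$ imply $D_L(x)=D_L(y)$. The context-free $h$-substitutable languages form the class $\mathcal C_h$.

If $h$ recognizes an equivalence relation $\sim$, every $\sim$-substitutable language is $h$-substitutable. So our upper bounds apply to the relations of [6] through such an $h$. The variant in [7], which compares only nonempty words, is obtained by giving $\lambda$ a type of its own.

For a target $L\in\mathcal C_h$, write $x\approx y$ if $h(x)=h(y)$ and $D_L(x)=D_L(y)$. This is a congruence, and words of equal type that share a context are congruent.

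Let $I$ be the least two-sided ideal of $M$. It is the disjoint union of the groups $eMe$, where $e$ ranges over the idempotents of $I$. The same holds in every finite semigroup [12].

**Definition 2.** A word is *transient* if its type is not in $I$. We call $h$ *sparse* if the number of transient words of length $k$ is bounded by a polynomial in $k$.

The next lemma rests on the known description of regular languages of polynomial growth [14].

**Lemma 3.** If $h$ is sparse, then:

1. if $q\notin I$ and $qh(x)=qh(y)=q$, then $xy=yx$;
2. every transient word is a product of at most $2m$ powers of words of length at most $m$.

If $h$ is not sparse, then two distinct words of equal length have the same idempotent type $e\notin I$.

**Proof.** Suppose that 1 holds. Consider the graph on $M\setminus I$ with edges $q\to qh(a)$ for $a\in\Sigma$. No vertex has two outgoing edges inside its strongly connected component, since these would start closed walks whose labels do not commute. So each component is a simple cycle or has no edge. The label of a path therefore consists of at most $m$ powers of cycle labels and at most $m$ further letters. This gives 2, and 2 implies sparseness.

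Suppose that 1 fails for $q,x,y$. The words $x'=xy$ and $y'=yx$ are distinct and of equal length. Every word of $\{x',y'\}^+$ fixes $q$, so it is transient, and $h$ is not sparse. Choose $z\in\{x',y'\}^+$ whose type $e$ is an idempotent in the least ideal of $S=h(\{x',y'\}^+)$. If $k$ is the order of the group $eSe$, then $(zx'z)^k$ and $(zy'z)^k$ both have type $e$. ∎

The graph condition shows that sparseness is decidable in polynomial time.

The upper bound for general grammars in [7, Theorem 3.4(iv)] assumes that $S=h(\Sigma^+)$ is a quotient of a subsemigroup of the product of a finite group and a finite locally trivial semigroup. This includes the $k,l$-substitutable case.

**Claim.** Under that assumption only finitely many words are transient.

**Proof.** The assumption implies that $eSe$ is a group for every idempotent $e\in S$. This group meets $I$, so $e\in I$. A word of length at least $m$ can be written $xyz$ with $y\neq\lambda$ and $h(xy)=h(x)$. Its type is $h(x)eh(z)\in I$, where $e$ is the idempotent power of $h(y)$. ∎

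**Symbol Counting with Bound (Kuriyama, 2014).** The main example of [6] is $h(x)=\min(\#(a,x),d+1)$, where $\#(a,x)$ counts the letter $a$. It has infinitely many transient words when $\#\Sigma\ge2$, so the bound just mentioned does not apply. It is sparse for $\#\Sigma=2$ and is not sparse for $\#\Sigma\ge3$.

## 4 Lemmas of Typing CFGs with a Finite Monoid

We begin with the typing construction of [6].

**Lemma 4.** A binary CFG $G$ has an equivalent reduced CFG $G^h$ with at most $m^2$ times as many rules, whose nonterminals $A_q$ satisfy $L(A_q)=L(A)\cap h^{-1}(q)$. If $L(G)\subseteq L\in\mathcal C_h$, all words of $L(A_q)$ are congruent.

**Proof.** Annotate the nonterminals of each right-hand side with types in all ways, and annotate the left-hand side with the resulting type. Take all copies of start symbols as start symbols, and delete useless symbols. Each derivation tree of $G$ has exactly one consistent annotation. The words of $L(A_q)$ have equal type and share a context. ∎

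Through Section 6, $L\in\mathcal C_h$ is the target and $G$ is a reduced CNF grammar for $L\setminus\{\lambda\}$, with $n$ nonterminals and thickness $\tau$. Put $\theta=2nm\tau$.

For each nonterminal $X$ of $G^h$, fix the first rule of a derivation of a shortest word. These rules give a *canonical tree* for $X$, whose yield $\omega_X$ is a shortest word of $L(X)$. Each subtree is determined by its root label. Yields get shorter along a path, so the tree has at most $nm$ levels of nonterminals.

**Contraction.** An occurrence of a factor in $\omega_{A_q}$ is the disjoint union of the yields of the maximal nodes inside it. There are at most two such nodes on each level. To *contract* the factor, replace the yield of each such node, labelled $B_p$ say, by a fixed shortest word of the untyped language $L(B)$. The contracted factor has length at most $\theta$. Contracting disjoint factors of $\omega_{A_q}$ gives a word of $L(A)$, possibly of another type.

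The following lemma finds replacements that preserve the type.

**Lemma 5.** Let $c_0,\dots,c_m$ have types in $I$, and let $y_i,y_i'$ ($1\le i\le m$) be any words. Then for some $i<j$,
$$h(c_iy_{i+1}c_{i+1}\cdots y_jc_j)=h(c_iy'_{i+1}c_{i+1}\cdots y'_jc_j).$$

**Proof.** Some group $H=eMe\subseteq I$ contains $h(c_i)$ for more than $\#H$ indices $i$. Let $i_0$ be the first of them. For each of these indices put $g_i=h(c_{i_0}y_{i_0+1}\cdots y_ic_i)$, and define $g'_i$ with the primed words. Both lie in $eMe=H$.

Two of the indices, $i<j$, satisfy $g_i(g'_i)^{-1}=g_j(g'_j)^{-1}$, and hence $g_i^{-1}g_j=(g'_i)^{-1}g'_j$. This says that $e\,h(y_{i+1}\cdots y_jc_j)=e\,h(y'_{i+1}\cdots y'_jc_j)$. Multiply on the left by $h(c_i)$. ∎

**Lemma 6.** Each $\omega_X$ is a product of at most $m(\theta+2)+1$ words, each consisting of a transient or empty word followed by at most one letter.

**Proof.** Write $\omega_X=x_1\cdots x_kx'$, where each $x_i$ is the shortest nonempty prefix of the remainder with type in $I$, and $x'$ is transient or empty. Suppose $k>m(\theta+2)$, and put $c_i=x_{1+i(\theta+2)}$ for $0\le i\le m$. The gaps $y_i$ between these words are longer than $\theta$, so their contractions $y_i'$ are strictly shorter. Lemma 5 gives a word of $L(X)$ shorter than $\omega_X$, a contradiction. ∎

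## 5 Learning Algorithm

We use the construction of [2, 6, 15], but split the examples only at selected positions. Let $N\subseteq\mathbb N$ be a set of *cuts* containing $0$ and the lengths of the words of $K$. An occurrence of $x$ in $uxv\in K$ is *marked* if $|u|,|ux|\in N$.

The grammar $\hat G(K,N)$ has a start symbol $\hat S$ and a nonterminal $[x]$ for each word $x$ with a marked occurrence. Its rules, over these nonterminals, are:

- $\hat S\to[w]$ for $w\in K$;
- $[xy]\to[x][y]$ and $[x]\to x$;
- $[x]\to[y]$, if $h(x)=h(y)$ and $x,y$ have marked occurrences in the same context.

For compressed examples, define
$$\begin{aligned}
N_1&=\{0\}\cup\{|w\sqcap w'| : w,w'\in K\},\\
N_2&=\{|v\sqcap v'| : uv,u'v'\in K,\ |u|,|u'|\in N_1\},\\
N(K)&=\{d_1+d_2+d_3-d_4 : d_i\in N_2\}\cap\mathbb N.
\end{aligned}$$
For nonempty $K$ we have $N_1\subseteq N_2\subseteq N(K)$.

**Data:** the homomorphism $h$ and a finite set $K$ of examples.

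**Result:** $\hat G(K,\mathbb N)$ if the examples are explicit, and $\hat G(K,N(K))$ if they are SLPs. In the second case each rule $[x]\to x$ is realized by an SLP for $x$.

**Claim.** If $K\subseteq L$, then $K\subseteq L(\hat G(K,N))\subseteq L$.

**Proof.** The first inclusion is immediate. Induction on derivations shows that $[x]\Rightarrow^*w$ implies $w\approx x$, which gives the second. ∎

So we may handle $\lambda\in L$ by adding $\lambda$ to the characteristic set.

**Learning Premise.** Let $F$ be a CFG with $L\setminus\{\lambda\}\subseteq L(F)$. Each nonterminal $X$ has a word $x_X$ and a context $(u_X,v_X)$, which is $(\lambda,\lambda)$ for start symbols. For each rule $X\to t_0Y_1t_1\cdots Y_kt_k$ with $t_i\in\Sigma^*$, the word $y=t_0x_{Y_1}t_1\cdots x_{Y_k}t_k$ has the type of $x_X$. Both $u_Xx_Xv_X$ and $u_Xyv_X$ belong to $K$, and all boundaries in these factorizations, including those inside $y$, are cuts.

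**Theorem 7.** Under the learning premise, $L\setminus\{\lambda\}\subseteq L(\hat G(K,N))$.

**Proof.** Each rule of $F$ is simulated by
$$[x_X]\Rightarrow[y]\Rightarrow^*[t_0][x_{Y_1}]\cdots[x_{Y_k}][t_k]\Rightarrow^*t_0[x_{Y_1}]\cdots[x_{Y_k}]t_k.$$
For a start symbol $X$ there is the rule $\hat S\to[x_X]$. ∎

## 6 Polynomial Time and Data

**Lemma 8.** The learner runs in polynomial time on both kinds of input.

**Proof.** There are polynomially many marked occurrences. In the compressed case this holds because $\#N(K)$ is polynomial in $\#K$. Finding the cuts and rules requires only factors, types, equality tests and common-prefix lengths, so the facts of Section 2 apply. ∎

### 6.1 Explicit Examples

The words $\omega_X$ can be exponentially long even when $\tau$ is small. For sparse $h$ we shall replace them by short congruent words. The idea is that a long run of pairwise incongruent powers would force more crossing dependencies than a small grammar can express.

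**Lemma 9.** A nonempty factor $y$ of a word of $L$ has a context $(u,v)$ with $|uv|\le2n\tau|y|$.

**Proof.** Take a derivation tree in $G$ of a shortest word $uyv\in L$. The nodes whose yields meet $y$ form a tree with $|y|$ leaves, which splits into fewer than $2|y|$ paths without branching. No nonterminal repeats on such a path, since removing the repetition would delete letters only from $u$ and $v$. Each of these at most $2n|y|$ nodes has at most one child that misses $y$. By minimality, that child yields at most $\tau$ letters. ∎

The next proof is a counting argument in the spirit of the interchange lemma [11].

**Lemma 10.** Let $U$ be a set of pairwise incongruent nonempty words of length at most $\ell$, with $xy\approx yx$ for all $x,y\in U$. Let $x\mapsto\bar x$ be a permutation of $U$ with $x\bar x\approx z$ for a fixed $z$. If $zz$ is a factor of a word of $L$, then $\#U\le324\,mn^3\tau^2\ell^2$.

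**Proof.** All words $xy\bar x\bar y$ with $x,y\in U$ are congruent to $zz$. By Lemma 9 they have a common context $(u,v)$ with $|uv|\le8n\tau\ell$.

For each pair $(x,y)$, fix a derivation tree of $uxy\bar x\bar yv$. Choose a lowest node whose yield contains one of the four blocks entirely, and call that block $b$. The yield contains no second whole block, since one of the two would lie in a child. So the yield is $sbs'$, where $s$ is a suffix of the preceding block or of $u$, and $s'$ is a prefix of the following block or of $v$.

The block $b$ determines one coordinate of $(x,y)$, and its neighbours depend only on the other. Record that other coordinate, the position of $b$ among the four blocks, the label of the node, $|s|$, $|s'|$ and $h(b)$.

If two pairs have the same record, one nonterminal derives both $sbs'$ and $sb's'$, where $h(b)=h(b')$. Then $b\approx b'$, so $b=b'$ and the pairs coincide. Hence $(\#U)^2\le\#U\cdot4nm(8n\tau\ell+1)^2$. ∎

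**Lemma 11.** There is a polynomial $Q=Q(n,m,\tau)$, independent of $h$ and $G$, with the following property. Let $h$ be sparse, and let $\alpha$ have idempotent type, with $1\le|\alpha|\le m^2$. If $\alpha^Q$ is a factor of some $\omega_X$, then $\alpha^i\approx\alpha^j$ for some $1\le i<j\le Q$.

**Proof.** We fix $Q$ at the end. Suppose the conclusion fails. Since the positive powers of $\alpha$ have equal type,

$$\text{no two of }\alpha,\alpha^2,\dots,\alpha^Q\text{ share a context.}\tag{1}$$

Fix an occurrence of $\alpha^Q$ in $\omega_X$. As $G$ is reduced, all words obtained from it by contracting disjoint factors have a common context in $L$.

*Step 1: reaching the least ideal.* Put $W=m|\alpha|(\theta+3)$. Divide $\alpha^Q$ into $T=\lfloor Q/W\rfloor$ *windows* $\alpha^W$ and a remainder. Write a window as $m|\alpha|$ pieces $\alpha\,\alpha^{\theta+1}\alpha$, and contract the middle of every piece. Each piece gets shorter. Call the resulting word $\gamma$.

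We claim that $h(\gamma)\in I$. Otherwise all prefixes of $\gamma$ are transient. Among the $m|\alpha|$ prefixes that end after a piece, two have the same type $q\notin I$ and the same length modulo $|\alpha|$. The word $\delta$ between them satisfies $qh(\delta)=q$. Also $qh(\alpha)=q$, because the prefixes end in $\alpha$. By Lemma 3, $\delta$ commutes with $\alpha$, and by its length it is a positive power of $\alpha$. It shares a context with the longer power from which it came, contrary to (1).

*Step 2: a word that commutes with a power of $\alpha$ modulo $\approx$.* Consider the lowest node of the canonical tree whose yield contains a given window. The word $\gamma$ is determined by the label of this node and the number of letters of the window in its left child. So there are at most $\Delta=nmW|\alpha|$ possible words $\gamma$.

Fix one that arises from at least $T/\Delta$ windows. If $T\ge4\Delta^2$, two of these windows have indices differing by some $d\le2\Delta$. Put $\beta=\alpha^{dW}$. Treating one window or the other shows that $\gamma\beta$ and $\beta\gamma$ share a context. Both have type $h(\gamma)$, since $\gamma$ begins and ends with $\alpha$. Thus $\gamma\beta\approx\beta\gamma$.

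Group the windows into $T'=\lfloor T/d\rfloor$ copies of $\beta$ and a remainder. At least $T/\Delta-d\ge T/(2\Delta)$ of the chosen windows lie in these copies. At least $T'/(2\Delta)$ of them have the same offset within their copy. Call those copies *sites*. Contraction turns any site into the same word $\mu=\alpha^a\gamma\alpha^b$, and
$$h(\mu)\in I,\qquad \mu\beta\approx\beta\mu,\qquad|\mu|\le|\beta|\le2\Delta W|\alpha|.$$
Treating $i$ sites and commuting, we find that

$$\mu^i\beta^j\text{ is a factor of a word of }L\text{ whenever }i+j\le T'/(2\Delta).\tag{2}$$

*Step 3: short words for long powers.* Put $R=8\Delta(m+1)$ and $\ell_0=2(m+1)\Delta W|\alpha|+m\theta$. We show that for each integer $\sigma$ with $1\le\sigma\le T'/R$ there are $z$ and $k$ such that

$$|z|\le\ell_0,\qquad z\approx\mu^{m+1}\beta^k,\qquad\sigma\le k\le R\sigma.\tag{3}$$

Split the list of sites into consecutive groups of $2(m+1)\sigma$. There are at least $\lfloor 2T'/(R\sigma)\rfloor\ge T'/(R\sigma)$ complete groups, so one of them spans at most $R\sigma$ copies of $\beta$. Turn every $2\sigma$-th site of this group into $\mu$. This gives a factor $\mu y_1\mu\cdots y_m\mu$, where each $y_i$ consists of at least $\sigma$ copies of $\beta$.

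Let $y_i'$ be the contraction of $y_i$. By Lemma 5, some $z'=\mu y'_{i+1}\mu\cdots y'_j\mu$ with $i<j$ has the same type as $\mu y_{i+1}\mu\cdots y_j\mu$. These two words share a context. Hence $z'\approx\mu^{j-i+1}\beta^k$ with $\sigma\le k\le R\sigma$, and $z=z'\mu^{m-(j-i)}$ satisfies (3).

*Step 4: counting.* Put $J=2916\,mn^3\tau^2\ell_0^2$. Apply (3) with $\sigma=1$, $2JR$ and $(2JR)^2$, obtaining $z_1,z_2,z_3$ and $k_1,k_2,k_3$. Then $k_2>Jk_1$ and $k_3>J(k_1+k_2)$. Put $z_0=\mu^{m+1}$. For $\mathbf j\in\{0,\dots,J\}^3$ define
$$x_{\mathbf j}=z_0^{3J-j_1-j_2-j_3}z_1^{j_1}z_2^{j_2}z_3^{j_3}\approx z_0^{3J}\beta^{j_1k_1+j_2k_2+j_3k_3}.$$
These words have length at most $3J\ell_0$ and commute modulo $\approx$. The displayed exponents of $\beta$ are distinct.

The numbers $W,\Delta,R,J$ are bounded by polynomials in $n,m,\tau$ and do not depend on $Q$. Since $T'\ge\lfloor Q/(2\Delta W)\rfloor$, we can choose a polynomial $Q$ for which $T\ge4\Delta^2$ and
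$$T'/(2\Delta)\ge12J(m+1)+24J^3R^3.$$
This justifies the three uses of (3) and the following uses of (2).

Suppose $x_{\mathbf j}\approx x_{\mathbf j'}$ with $\mathbf j\neq\mathbf j'$. Appending $\beta$ and using (2), we get two different positive powers of $\beta$, both at most $\beta^{T'}$, that share a context. This contradicts (1), so the $x_{\mathbf j}$ are pairwise incongruent.

Pair $\mathbf j$ with $(J-j_1,J-j_2,J-j_3)$. The product of paired words is congruent to $z_0^{6J}\beta^{J(k_1+k_2+k_3)}$, whose square is a factor of a word of $L$ by (2). Lemma 10 now gives
$$(J+1)^3\le324\,mn^3\tau^2(3J\ell_0)^2=J^3,$$
a contradiction. ∎

**Theorem 12.** There is a single polynomial $P$ with the following property. If $h$ is sparse and $G_0$ is any reduced CFG with $L(G_0)\in\mathcal C_h$, then the learner $\hat G(K,\mathbb N)$ has a characteristic set $C$ for $L(G_0)$ with $\|C\|\le P(|G_0|,\tau(G_0),m)$.

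**Proof.** Convert $G_0$ to the CNF grammar $G$. By Lemmas 3 and 6, each $\omega_X$ is a product of polynomially many powers $w^k$ with $1\le|w|\le m$. Some $\alpha=w^p$ with $1\le p\le m$ has idempotent type. If $k\ge pQ$, Lemma 11 lets us lower $k$ to a positive value below $pQ$ within the same congruence class. So $\omega_X$ is congruent to a nonempty word $x_X$ of polynomial length.

In $G^h$, reach $X$ from a start symbol by a shortest chain of rules, and replace each sibling $Y$ along it by $x_Y$. This gives a context $(u_X,v_X)$ of polynomial length. The words required by the learning premise for $F=G^h$ belong to $L$, because $\approx$ is a congruence. They are polynomially many and polynomially long. Theorem 7 and the Claim of Section 5 complete the proof. ∎

Apart from the treatment of $\lambda$, this proof uses only rules of the hypothesis grammar of [6], so the bound holds for that grammar too. The degree of $P$ is large, and we have not tried to reduce it.

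### 6.2 Compressed Examples

Now $h$ is arbitrary. A compressed example can have exponentially many positions, but the learner uses only polynomially many cuts. We therefore move the constituent boundaries of the target grammar to positions that common prefixes reveal.

Moving common prefixes and treating periodic languages separately are ideas from earliest normal forms of tree-to-word transducers [1, 8]; see also [10]. Here substitutability keeps the construction polynomial.

In this subsection $A,B,C$ are nonterminals of $G^h$, and $\nu$ is their number. A word is *small* if it is built by a number of operations bounded by a fixed polynomial in $|G|$ and $m$. The words $\omega_A$ are small.

**Lemma 13.** Each $A$ can be given a set $Y_A$ of small words, all congruent to $\omega_A$ and no shorter than it, and a set $E_A$, in one of two ways.

- *Loop:* $Y_A=\{\omega_A,\omega_Aw_A,\omega_Aw_A^2\}$ and $E_A=\omega_Aw_A^*$, where $w_A$ may be empty.
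- *Fork:* $Y_A=\{\omega_A,y_A,y'_A\}$ and $E_A=\{\omega_A\}\cup p_A\Sigma^*$. Here $y_A,y_A'$ are incomparable, and $p_A=y_A\sqcap y'_A$ is comparable with $\omega_A$.

This can be done so that $E_A$ contains every *test word* of $A$, meaning $a$ for a rule $A\to a$ and each word of $Y_BY_C$ for a rule $A\to BC$. Moreover, $L(A)\subseteq E_A$ for every loop $A$.

**Proof.** Start with every $A$ a loop and $w_A=\lambda$, and repair violations in two phases. Test words of $A$ are always congruent to $\omega_A$ and no shorter than it. We repeatedly use that $\omega_Aw\approx\omega_A$ implies $\omega_Aw^ks\approx\omega_As$.

*Phase 1.* Suppose a loop $A$ has a test word $y\notin E_A$. If $y$ and $\omega_A$ are incomparable, make $A$ a fork with these two words. Otherwise write $y=\omega_Aw_A^ks$ with $k$ maximal, taking $k=0$ if $w_A=\lambda$. Then $s\ne\lambda$ and $\omega_As\approx\omega_A$.

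- If $w_A=\lambda$, let the new $w_A$ be the shortest nonempty prefix of $s$ with $\omega_Aw_A\approx\omega_A$.
- If $w_A\ne\lambda$, then $s$ and $w_A$ are incomparable, by the maximality of $k$ and the minimality of $w_A$. Make $A$ a fork with $\omega_As$ and $\omega_Aw_A$.

This phase has at most $2\nu$ steps, so all lengths remain $2^{O(\nu)}$. At its end the children of a loop in any rule are loops, since a fork would supply incomparable test words. Loops are therefore unaffected by the next phase.

*Phase 2.* For a fork $A$, a test word $y\notin E_A$ is either incomparable with $p_A$, which we call a *mismatch*, or a proper prefix of $p_A$ other than $\omega_A$.

While mismatches exist, choose one with $r=|y\sqcap p_A|$ least, and replace $y'_A$ by $y$. This shortens $p_A$ to length $r$. It changes neither the first $r$ letters of any test word nor those of any $p_B$, so it creates no mismatch with a smaller value. As in Dijkstra's algorithm, the chosen values do not decrease during a run of such steps. Each $A$ is thus chosen at most once per run.

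If only violations of the second kind remain, take one. Then $y=\omega_Aw$ with $w\ne\lambda$, and $p_A=\omega_Aw^ks$ with $k\ge1$ maximal. Delete this $w^k$ from $y_A$ and $y_A'$. If $s$ and $w$ are incomparable, also replace the new $y_A'$ by $y$; otherwise $s$ is a prefix of $w$. In both cases the new value of $|p_A|-|\omega_A|$ is at most $\min(|s|,|w|)$, which is at most half its previous positive value. Then return to the mismatches.

No $p_A$ ever gets longer, so there are $O(\nu^2)$ halving steps and $O(\nu^3)$ steps in all. Each uses a constant number of operations and preserves the stated form of $Y_A$.

Finally, let $A\to BC$ be a rule of a loop, and put $t_{ij}=\omega_Bw_B^i\omega_Cw_C^j$. Then
$$t_{ij}=t_{00}(t_{00}^{-1}t_{10})^i(t_{00}^{-1}t_{01})^j.$$
The test words $t_{00},t_{10},t_{01}$ lie in $\omega_Aw_A^*$, and $t_{00}$ is a shortest one. So $t_{ij}\in\omega_Aw_A^*$, and induction on derivations gives $L(A)\subseteq E_A$. ∎

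**Lemma 14.** There are small words $r_A$ such that:

1. $r_A=\lambda$ for every start symbol $A$;
2. for each rule $A\to BC$, we have $r_C\le r_A$, and $r_B\le yr_A$ for all $y\in Y_C$;
3. $\omega_A$ has small contexts $(u_1,r_Av_1)$ and $(u_2,r_Av_2)$, possibly equal, with $v_1\sqcap v_2=\lambda$.

**Proof.** Maintain two contexts for each $\omega_A$, and let $r_A$ be the longest common prefix of their right parts. Initially both come from one shortest chain of rules from a start symbol to $A$, with each sibling $B$ replaced by $\omega_B$.

A violation of 2 has the form $r_X\not\le tr_A$, where $X=C$ and $t=\lambda$, or $X=B$ and $t\in Y_C$. The two contexts of $\omega_A$ extend to contexts of $\omega_X$ whose right parts have longest common prefix $tr_A$. Among these and the two old contexts of $\omega_X$, some two have right parts with longest common prefix $r_X\sqcap tr_A$. Keep those two.

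Always repair a violation with $r=|r_X\sqcap tr_A|$ least. The first $r$ letters of every $r_B$ are unchanged, so no violation with a smaller value appears. Each $X$ is therefore repaired at most once. ∎

**Patterns.** A *pattern* is an expression $g_0w_1^*g_1\cdots w_k^*g_k$ with $k\le2$ and all $w_i\ne\lambda$. Its *basic instances* are the words obtained with exponents in $\{0,1\}$.

To *normalize* a pattern, rewrite $(aw)^*a$ as $a(wa)^*$ as long as possible. This terminates, because letters only move left, and it preserves the word obtained for any given exponents. The new $g_i$ and $w_i$ are factors of basic instances. Afterwards each $g_i$ with $i\ge1$ is empty or differs from $w_i$ in its first letter.

In a normalized pattern, $g_0$ is the longest common prefix of the basic instances. If all later $g_i$ are empty, $g_0$ is itself an instance. Otherwise the first nonempty one gives instances beginning with $g_0g_i$ and $g_0w_i$.

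**The Shifted Grammar.** The *forms* of a nonterminal $B$ are:

- the word $\omega_B$;
- $\omega_Bw_Bw_B^*$, if $B$ is a loop with $w_B\neq\lambda$;
- $p_BB^\circ r_B^{-1}$, if $B$ is a fork, where $B^\circ$ is a new nonterminal.

The grammar $F$ has a start symbol $S_0$, whose right-hand sides are the forms of the start symbols of $G^h$. For a fork $A$, the right-hand sides of $A^\circ$ are:

- $p_A^{-1}yr_A$, for $y\in\{y_A,y_A'\}$ and for each letter $y\ne\omega_A$ with a rule $A\to y$;
- $p_A^{-1}\varphi\psi r_A$, for each rule $A\to BC$ and forms $\varphi$ of $B$ and $\psi$ of $C$, unless $\varphi\psi$ is just the word $\omega_A$.

We must remove the inverses and stars. Each inverted word is followed by a pattern that extends to the next nonterminal or to the end. We check that it is a prefix of every basic instance of that pattern. This is clear for $S_0$ and for right-hand sides of the first kind. For the second kind there are three cases.

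- After $r_C^{-1}$ comes $r_A$. After $r_B^{-1}$, an instance is $yr_A$ with $y\in Y_C$, or is $p_C=y_Cr_A\sqcap y'_Cr_A$. Lemma 14 applies.
- If no nonterminal follows $p_A^{-1}$, an instance is $yr_A$ for a test word $y\ne\omega_A$. So $p_A\le y$.
- If the first nonterminal after $p_A^{-1}$ is $X^\circ$, an instance is $tp_X$ with $t=\lambda$ or $t\in Y_B$. This is the longest common prefix of two incomparable test words. Both lie in $E_A$ and so are comparable with $p_A$. Being incomparable with each other, both begin with $p_A$.

We may thus normalize all patterns and cancel each inverse against the following $g_0$. Finally, replace each occurrence of a star $w^*$ by a fresh nonterminal $Z$ with rules $Z\to\lambda\mid Zw$. The result $F$ is a binary CFG with polynomially many rules, whose terminal words are small.

Induction on derivations, computing in the free group, gives for each fork $A$:

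$$z\in L(A^\circ)\ \Longrightarrow\ p_Az=xr_A\text{ for some }x\approx\omega_A,\tag{4}$$
$$x\in L(A)\setminus\{\omega_A\}\ \Longrightarrow\ p_A^{-1}xr_A\in L(A^\circ).\tag{5}$$

For (4), each form of a child $B$ evaluates to a word congruent to $\omega_B$. For (5), each word of $L(B)$ is the value of a form, by Lemma 13 for loops and by induction for forks. The same observations applied to $S_0$ give $L\setminus\{\lambda\}\subseteq L(F)\subseteq L$.

**Lemma 15.** Let a small word $uzv$ have a derivation tree in $F$ in which $z$ is the yield of a node. There is a set of $O(1)$ small words of $L$ whose presence in $K$ ensures $|u|,|uz|\in N(K)$.

**Proof.** For the root, the sentence itself puts both ends in $N_1$.

Suppose the label is $A^\circ$. The words $y_A,y_A'$ give small words $z_1,z_2\in L(A^\circ)$ with different first letters. The sentences $uz_1v$ and $uz_2v$ put $|u|$ in $N_1$. Take the contexts of Lemma 14(3). By (4), $u_ip_Az'v_i\in L$ for all $z'\in L(A^\circ)$ and $i=1,2$. The choices $z'=z_1,z_2$ put $|u_ip_A|$ in $N_1$. The choice $z'=z$ then puts $|z|=|zv_1\sqcap zv_2|$ in $N_2$. So both ends of the node are sums of two elements of $N_2$.

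Suppose the label is a star nonterminal $Z$. Its recursive rule is left-linear, so $|u|$ is also the left end of $Z$ in the rule that introduced it. In that rule, take the maximal sequence of adjacent star nonterminals starting at $Z$, and let the last one stand for $w^*$. Erasing their yields gives a derivation of a small sentence $uv'$.

If a terminal follows the sequence in the rule, it differs from the first letter of $w$. Then $uv'$ and $uwv'$ put $|u|$ in $N_1$. Otherwise, in the new tree, $|u|$ is the left end of a node $B^\circ$ or the right end of the parent node, and the previous cases apply. In either event $|u|$ is a sum of two elements of $N_2$. Finally, $uv\in L$ and $|uz|=|u|+|uzv|-|uv|$, so we add $uzv$ and $uv$. ∎

**Theorem 16.** For every $h$, the class $\mathcal C_h$ is identifiable in polynomial time and compressed data. For any CFG $G_0$ generating the target, the characteristic set has SLPs of total size bounded by a single polynomial in $|G_0|$ and $m$.

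**Proof.** Construct $F$ as above and form $F^h$. For each nonterminal $X$ of $F^h$, choose the first rule of a derivation tree of least height. Let $x_X$ be the yield that these choices determine. Obtain $(u_X,v_X)$ from a shortest chain of rules from a start symbol, replacing each sibling $Y$ by $x_Y$. All these words are small.

The learning premise for $F^h$ requires polynomially many small sentences. Each required boundary is an end of a node in a derivation tree of $F$ for the sentence. Add the words of Lemma 15 for each of these nodes. Theorem 7 and the Claim of Section 5 show that the resulting set is characteristic, whichever SLPs present it. Lemma 8 bounds the time. ∎

## 7 Examples Requiring Exponential Data

We now prove the converse of Theorem 12. The use of two finite targets that differ in one long word is due to Kuriyama [7, Proposition 6.4]. What we add is a coding that works for every non-sparse homomorphism, over its own alphabet.

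**Theorem 17.** Suppose $h$ is not sparse. For each $n\ge2$ there are finite languages $L_n$ and $L_n^-=L_n\setminus\{w_n\}$ in $\mathcal C_h$, where $w_n\in L_n$ and $|w_n|\ge2^n$. The language $L_n$ has a reduced CFG of size $O(n\log n)$ and thickness $O(\log n)$.

**Proof.** Over $\Gamma=\{d\}\cup\{l_i,s_i,r_i,c_i\mid1\le i\le n\}$, take the rules
$$A_0\to d,\qquad A_i\to l_iA_{i-1}s_iA_{i-1}r_i\mid c_i.$$
Adjacent letters in words of $L(A_n)$ are different. Put $W_0=d$ and $W_i=l_iW_{i-1}s_iW_{i-1}r_i$. Let the homomorphism $\pi$ send $c_i$ to $W_i$ and fix the other letters. Every occurrence of $W_i$ in $W_n$, for $i\ge1$, starts at $l_i$ and is the yield of a node $A_i$. Hence $L(A_n)=\pi^{-1}(W_n)$.

*The coding.* By Lemma 3, choose distinct words $\xi,\eta$ of equal length and the same idempotent type $e\notin I$. Choose $\zeta$ with type in $I$. Define a homomorphism $\kappa$ by
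$$\kappa(a)=\kappa_1(a)\,\kappa_2(a)\,\zeta_a\,\kappa_3(a),$$
where $\zeta_a=\zeta$ if $a$ is some $c_i$, and $\zeta_a=\lambda$ otherwise. We need *blocks* $\kappa_j(a)\in\{\xi,\eta\}^k$ such that:

(a) all blocks are distinct;

(b) for $b\ne c$, each occurrence of a middle block $\kappa_2(a)$ in $\kappa(bc)$ is at its own place in a displayed codeword $\kappa(a)$.

Choose the blocks independently and uniformly. Fix $a,b,c$, a forbidden position, and all blocks except $\kappa_2(a)$. At most one value of $\kappa_2(a)$ produces an occurrence there. This is clear if $a\notin\{b,c\}$. Otherwise the block would also occur at some distance $\delta>0$ to the left or right of its own place. It is then determined, letter by letter, by the text on that side. So (a) or (b) fails with probability $O(n^3k)2^{-k}$, and suitable blocks exist with $k=O(\log n)$.

Put $L_n=\kappa(L(A_n))$ and $w_n=\kappa(W_n)$. Applying $\kappa$ to the rules gives the stated size and thickness.

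*Substitutability.* Suppose $uxv=\kappa(w)$, $uyv=\kappa(w')$ and $u'xv'=\kappa(w'')$, with $w,w',w''\in L(A_n)$ and $x\ne y$. Write $w=px_0q$ and $w'=py_0q$, taking first $p$ and then $q$ as long as possible. Then $\pi(x_0)=\pi(y_0)$. Since $\pi$ erases nothing, $x_0$ and $y_0$ are nonempty. Their first letters differ, and so do their last letters.

By (a), $\kappa(w)$ and $\kappa(w')$ differ within the first block of $\kappa(x_0)$. Read from the right, they differ within its last block. The displayed occurrence of $x$ therefore contains the middle blocks of all letters of $x_0$.

By (b), $w''=p'x_0q'$, with $\kappa(x_0)$ in the same position relative to $x$. That is,
$$u^{-1}\kappa(p)=(u')^{-1}\kappa(p'),\qquad\kappa(q)v^{-1}=\kappa(q')(v')^{-1}.$$
It follows that $u'yv'=\kappa(p'y_0q')$. This word is in $L_n$, because $\pi(p'y_0q')=\pi(w'')=W_n$. So any two words that share a context in $L_n$ have the same contexts, and $L_n\in\mathcal C_h$.

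The word $w_n$ has type $e$, and all other words of $L_n$ contain $\zeta$. Thus $L_n^-=L_n\cap h^{-1}(I)$. Substituting a factor of equal type preserves membership in $h^{-1}(I)$, so $L_n^-\in\mathcal C_h$ as well. ∎

**Theorem 18.** For a homomorphism $h$ onto a finite monoid, the following are equivalent.

1. $h$ is sparse.
2. $\mathcal C_h$ is identifiable in polynomial time and thick data.
3. Some learner, of any running time, has characteristic sets for $\mathcal C_h$ of total length polynomial in grammar size and thickness.

**Proof.** Lemma 8 and Theorem 12 show that 1 implies 2, and 2 implies 3 trivially.

Suppose $h$ is not sparse. Let $C$ and $C^-$ be characteristic for $L_n$ and $L_n^-$ with respect to one learner. If $w_n\notin C$, the output on $C\cup C^-$ would generate both languages. Hence $\|C\|\ge2^n$, and 3 fails by Theorem 17. ∎

In particular, symbol counting with a bound admits polynomial thick data over two letters but not over three. By Theorem 16, it admits polynomial compressed data over every alphabet.

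## References

1. Boiret, A., Palenta, R.: Deciding equivalence of linear tree-to-word transducers in polynomial time. arXiv:1606.03758 (2016)
2. Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)
3. Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)
4. Hagenah, C.: Gleichungen mit regulären Randbedingungen über freien Gruppen. PhD thesis, Universität Stuttgart (2000)
5. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning 27, 125–138 (1997)
6. Kuriyama, T.: Learning algorithm for relation-substitutable context-free languages. arXiv:1409.6247, original version (2014)
7. Kuriyama, T.: Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247, revised version
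8. Laurence, G., Lemay, A., Niehren, J., Staworko, S., Tommasi, M.: Normalization of sequential top-down tree-to-word transducers. LATA 2011, 354–365 (2011)
9. Lohrey, M.: Algorithmics on SLP-compressed strings: a survey. Groups Complexity Cryptology 4(2), 241–299 (2012)
10. Luttenberger, M., Palenta, R., Seidl, H.: Computing the longest common prefix of a context-free language in polynomial time. arXiv:1702.06698 (2017)
11. Ogden, W., Ross, R.J., Winklmann, K.: An "interchange lemma" for context-free languages. SIAM Journal on Computing 14(2), 410–415 (1985)
12. Pin, J.-É.: Varieties of Formal Languages. Plenum (1986)
13. Plandowski, W.: Testing equivalence of morphisms on context-free languages. ESA 1994, LNCS 855, 460–470 (1994)
14. Szilard, A., Yu, S., Zhang, K., Shallit, J.: Characterizing regular languages with polynomial densities. MFCS 1992, LNCS 629, 494–503 (1992)
15. Yoshinaka, R.: Identification in the limit of $k,l$-substitutable context-free languages. ICGI 2008, LNCS 5278, 266–279 (2008)
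16. Yoshinaka, R.: General perspective on distributionally learnable classes. Proceedings of the 14th Meeting on the Mathematics of Language, 87–98 (2015)
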